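\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IB}{\mathbb{B}}
\newcommand{\IK}{\mathbb{K}}
\newcommand{\IW}{\mathbb{W}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\Ii}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Strong approximation of empirical distribution functions under functional dependence}
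\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Koml\'os--Major--Tusn\'ady type approximation for the sequential empirical distribution function (EDF) of a possibly nonstationary Bernoulli shift in $\R^d$. The only assumption concerns the functional dependence measure of the indicators of marginal half-lines. If it is $O(k^{-\alpha})$ with $\alpha>1$, the centered counts up to time $n$ can be coupled with a Gaussian process with uniform error $n^{1/(2\alpha)}$, up to logarithmic factors. Under this assumption the exponent is optimal for every $\alpha$. If the decay is geometric, the error is a power of $\log n$. For stationary processes we obtain almost sure approximations by a Kiefer process. For the time-localized EDF, we show that $n^{1/\alpha}$ is, up to logarithmic factors, the shortest window length for which the assumption guarantees Gaussian behavior uniformly in time.
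\end{abstract}

\section{Introduction}

A functional central limit theorem describes an empirical process at one scale. Many statistics for locally stationary time series (cf.\ \cite{DRW}) involve many short time windows at once. Their analysis calls for a strong approximation, that is, a Gaussian process which stays within an explicit distance of the empirical process. This distance determines how short the windows may be. For i.i.d.\ real observations, Koml\'os, Major and Tusn\'ady \cite{KMT} approximated the unnormalized sequential EDF with error $O(\log^2n)$.

The published rates for dependent observations are much weaker. The results of \cite{BP}, \cite{BHS} and \cite{DMR13} improve on the order $\sqrt n$ by a power of $\log n$. For absolutely regular sequences, \cite{DMR14} reaches $n^{1/3}$ up to logarithms. Under the functional dependence measure of Wu \cite{Wu05}, optimal rates are known for partial sums (\cite{BLW}, \cite{KW}; see also \cite{sharp}). For the EDF, functional central limit theorems are given in \cite{Wu08}, \cite{MZZ} and \cite{PR}. The last of these papers, by Phandoidaen and Richter, is our starting point. It treats nonsmooth functions of locally stationary processes under polynomial decay, provided that their one-step forecasts are H\"older continuous in the past. We determine the rate of strong approximation which belongs to such a decay, and we do so without any smoothness of the forecasts.

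Let $\eps_i$, $i\in\Z$, be i.i.d.\ and put $\sA_i=(\eps_i,\eps_{i-1},\dots)$. We observe
\begin{equation}\label{model}
X_i=(X_{ij})_{j=1,\dots,d}=J_{i,n}(\sA_i),\qquad i=1,\dots,n,
\end{equation}
with measurable functions $J_{i,n}$. Replacing $\eps_{i-k}$ in \eqref{model} by an independent copy gives $X_i^{*(i-k)}$. The functional dependence measure of the process is $\delta^X_\nu(k)=\sup_{i,j}\|X_{ij}-X_{ij}^{*(i-k)}\|_\nu$, where $\|W\|_\nu=(\E|W|^\nu)^{1/\nu}$. We work with the same measure for the marginal indicators,
\begin{equation}\label{Delta}
\Delta(k):=\sup_{i,j}\ \sup_{x\in\R}\big\|\Ii_{\{X_{ij}\le x\}}-\Ii_{\{X_{ij}^{*(i-k)}\le x\}}\big\|_2 .
\end{equation}
The supremum over $x$ stands outside the norm. Inside the norm it would equal one whenever $X_{ij}\neq X_{ij}^{*(i-k)}$, however small the difference. Our object is
\[
R_k(x):=\sum_{i=1}^k\big\{\Ii_{\{X_i\le x\}}-\IP(X_i\le x)\big\},\qquad 0\le k\le n,\quad x\in\R^d,
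\]
where inequalities between vectors are meant coordinatewise.

The results are as follows.
\begin{itemize}
\item If $\Delta(k)=O(k^{-\alpha})$ with $\alpha>1$, then $R$ is within $n^{1/(2\alpha)}$ of a Gaussian process, up to logarithmic factors and in every fixed dimension. If $\Delta$ decays geometrically, the error is $(\log n)^{d+4}$. No stationarity, mixing, moments or densities are required.
\item For each $\alpha>1$, some stationary process with $\Delta(k)\le k^{-\alpha}$ admits no Gaussian approximation with a smaller exponent.
\item Under polynomial decay, the critical window length for the localized EDF is $n^{1/\alpha}$, again up to logarithmic factors.
\end{itemize}

Section \ref{sec_main} contains these results and compares them with earlier work. They rest on a Gaussian coupling whose error does not depend on the dimension (Section \ref{sec_coupling}) and on a maximal inequality for the effect of remote innovations (Section \ref{sec_max}). Section \ref{sec_concl} concludes. The longer proofs are in the Appendix.

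Throughout, $n\ge3$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\TV$ for total variation. Constants $C$ and $c$ may change from line to line. They depend only on $d$, on the constants in Assumption \ref{ass}, and on the kernel if there is one.

\section{A strong approximation theorem under functional dependence and its applications}\label{sec_main}

\begin{assum}\label{ass}
There is $c_0>0$ such that one of the following holds.
\begin{enumerate}
\item[(P)] For some $\alpha>1$, $\Delta(k)\le c_0k^{-\alpha}$ for all $k\ge1$.
\item[(G)] For some $\rho\in(0,1)$, $\Delta(k)\le c_0\rho^k$ for all $k\ge1$.
\end{enumerate}
\end{assum}

Table \ref{tab} defines a memory length $m=m_n$, an exponent $\gamma$ and the rate $r_n$. The order of $m_n$ is that of $q^*(n^{-1/2})$ in the notation of \cite[Section 4.1]{PR}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
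\begin{tabular}{l|l|l}
 & (P) & (G)\\ \hline\hline
$m_n$ & $\lceil n^{1/(2\alpha)}\rceil$ & $\lceil \log n/\log(1/\rho)\rceil$\\ \hline
$\gamma$ & $1+\log(9\lceil2\alpha+1\rceil)/\log(2\alpha-1)$ & $1$\\ \hline
$r_n$ & $n^{1/(2\alpha)}(\log n)^{\max\{\gamma,d+3\}}$ & $(\log n)^{d+4}$
\end{tabular}
\caption{Memory length and approximation rate under Assumption \ref{ass}.}\label{tab}
\end{table}

\begin{thm}\label{thm_main}
Let \eqref{model} satisfy Assumption \ref{ass}. On an extension of the probability space there is a centered Gaussian process $\IB$ with the same covariance function as $R$ such that
\[
\sE_n:=\max_{k\le n}\sup_{x\in\R^d}|R_k(x)-\IB_k(x)|\qquad\text{satisfies}\qquad \E\,\sE_n\le C r_n .
\]
\end{thm}

Assumption \ref{ass} can be checked from $\delta_\nu^X$ in two ways.

\begin{lem}\label{lem_check}
\begin{enumerate}[(i)]
\item Let the distribution functions of all $X_{ij}$ be H\"older continuous with exponent $b\in(0,1]$ and constant $L$. Then $\Delta(k)^2\le(2L+1)\,\delta_\nu^X(k)^{\nu b/(\nu+b)}$ for all $\nu>0$.
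\item Let $d=1$ and $X_i=H_{i,n}(X_{i-1},\eps_i)$, where the $\eps_i$ are real and $H_{i,n}$ is nondecreasing in its second argument. Include $X_0$ in \eqref{model} and in $\delta^X_\nu$. Suppose that $z\mapsto\IP(H_{i,n}(z,\eps_0)\le x)$ is Lipschitz continuous with constant $L$ for all $i$ and $x$. Then $\Delta(k)\le (L\,\delta_{2s}^X(k-1))^s$ for $k\ge1$ and $s\in(0,\frac12]$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) If the indicators in \eqref{Delta} differ, then $|X_{ij}-x|\le t$ or $|X_{ij}-X_{ij}^{*(i-k)}|>t$. This has probability at most $2Lt^b+\delta_\nu^X(k)^\nu t^{-\nu}$. Take $t=\delta_\nu^X(k)^{\nu/(\nu+b)}$.

(ii) Given $X_{i-1}$ and $X_{i-1}^{*(i-k)}$, the two events in \eqref{Delta} say that $\eps_i$ lies in one of two nested half-lines. The probability of their symmetric difference is thus the difference of their probabilities. It is at most $\min\{1,L|X_{i-1}-X_{i-1}^{*(i-k)}|\}$, and $\min\{1,y\}\le y^{2s}$.
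\end{proof}

By (i), geometric decay of $\delta_\nu^X$ for some $\nu>0$ and H\"older continuous marginals give the rate $(\log n)^{d+4}$. An example is $X_i=(X_{i-1}+\eps_i)/2$ with fair coin tosses $\eps_i$, which is not strongly mixing \cite{And}. Part (ii) applies to location-scale autoregressions with Lipschitz continuous forecasts. Dependence coefficients change with the representation \eqref{model} (cf.\ \cite{DT}), and any one representation may be used.

\subsection{Application to stationary processes}

Let $X_i=J(\sA_i)$, $i\in\Z$, and put
\[
\Lambda(x,y):=\sum_{k\in\Z}\Cov\big(\Ii_{\{X_0\le x\}},\Ii_{\{X_k\le y\}}\big).
\]
A Kiefer process is a centered Gaussian process $\IK$ with $\Cov(\IK_k(x),\IK_l(y))=\min\{k,l\}\Lambda(x,y)$.

\begin{thm}\label{thm_stat}
Let $X_i=J(\sA_i)$ satisfy Assumption \ref{ass}. Then the series $\Lambda$ converges absolutely, and the bound of Theorem \ref{thm_main} also holds with a Kiefer process in place of $\IB$. Moreover, a single Kiefer process can be constructed such that
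\[
\max_{k\le n}\sup_{x\in\R^d}|R_k(x)-\IK_k(x)|=O\big(r_n(\log n)^2\big)\qquad\text{almost surely.}
\]
\end{thm}

The next result shows that the power of $n$ cannot be lowered, whichever Gaussian process is used. Let $\eps_i=(U_i,L_i)$ have independent components, where $U_i$ is uniform on $(0,1)$ and $L_i\in\N_0$ satisfies $\IP(L_i\ge k)=\frac12k^{-2\alpha}$ for $k\ge1$. Define
\begin{equation}\label{example}
X_i=U_i+\Ii_{\{L_{i-k}\ge k\text{ for some }k\ge1\}} .
\end{equation}
This process is bounded, and so is its conditional density given the past.

\begin{thm}\label{thm_lower}
Let $\alpha>1$. The process \eqref{example} satisfies (P) with $c_0=1$. There is $c>0$ such that for all large $n$ and every Gaussian vector $(g_1,\dots,g_n)$ defined jointly with it,
\[
\IP\Big(\max_{k\le n}|R_k(1)-g_k|>c\,\frac{n^{1/(2\alpha)}}{\sqrt{\log n}}\Big)\ge\frac1{20}.
\]
\end{thm}

\subsection{Comparison with other results for stationary processes}

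In \cite[Corollary 2.5]{PR}, the conditional distribution function is Lipschitz continuous in the previous observation, and $\delta_{2s}^X(k)=O(k^{-a})$ with $s\le\frac12$ and $as>1$. The conclusion is weak convergence. For recursions which are monotone in the innovation, Lemma \ref{lem_check}(ii) turns the same hypotheses into (P) with $\alpha=as$. Theorem \ref{thm_stat} then gives the exponent $1/(2as)$. Since $r_n=o(\sqrt n)$, it also gives weak convergence under Assumption \ref{ass} alone. On the other hand, \cite{PR} covers general function classes with bracketing entropy, which we do not treat.

Berkes, H\"ormann and Schauer \cite{BHS} use approximations $X_i^{[q]}$ with range of dependence $q$ such that $\IP(|X_i-X_i^{[q]}|\ge q^{-A})\le q^{-A}$. For a Lipschitz continuous marginal and $A>4$, they obtain the error $\sqrt n(\log n)^{-\lambda}$ with some $\lambda>0$. Suppose that $X_i^{[q]}$ is a function of the last $q$ innovations. Then \eqref{tau} below holds with $\tau(q)=Cq^{-A}$, and the proof of Theorem \ref{thm_main} uses the dependence only through \eqref{tau}. It therefore yields the exponent $1/(A+1)$ for every $A>1$.

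The closest earlier result is due to Dedecker, Merlev\`ede and Rio \cite{DMR14}. For stationary sequences in $\R^d$ with $\beta$-mixing coefficients $O(k^{1-p})$, $p\in(2,3]$, they prove the rate $n^{1/p}$ up to logarithms and show that the exponent is optimal. Our exponent corresponds to $p=2\alpha$, without the restriction $p\le3$. Absolute regularity allows whole blocks to be replaced by independent copies which are equal to them with high probability. Under Assumption \ref{ass}, cutting the memory typically moves every observation. Section \ref{sec_max} deals with this difficulty.

\subsection{Application to locally stationary processes}

Let $K$ be a Lipschitz continuous kernel with support in $[-\frac12,\frac12]$. The localized EDF and its Gaussian counterpart are
\begin{align*}
\hat G_{n,h}(x,v)&:=\frac1{nh}\sum_{i=1}^nK\Big(\frac{i/n-v}h\Big)\Ii_{\{X_i\le x\}},\\
\G^\circ_{n,h}(x,v)&:=\frac1{\sqrt{nh}}\sum_{i=1}^nK\Big(\frac{i/n-v}h\Big)\{\IB_i(x)-\IB_{i-1}(x)\}.
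\end{align*}
The limit theorems \cite[Corollary 2.6]{PR} and \cite{MZZ} concern a fixed time $v$. We can treat all times and bandwidths together. We center at the expectation; local stationarity itself matters only for the bias.

\begin{cor}\label{cor_local}
\begin{enumerate}[(i)]
\item Under Assumption \ref{ass}, simultaneously for all $h\in[\frac1n,1]$,
\begin{equation}\label{local1}
\sup_{x\in\R^d,\,v\in[0,1]}\big|\sqrt{nh}\,(\hat G_{n,h}-\E\hat G_{n,h})(x,v)-\G^\circ_{n,h}(x,v)\big|\le\TV(K)\frac{\sE_n}{\sqrt{nh}} .
\end{equation}
For each such $h$,
\begin{equation}\label{local2}
\E\sup_{x,v}|\hat G_{n,h}(x,v)-\E\hat G_{n,h}(x,v)|\le C\Big(\sqrt{\frac{\log n}{nh}}+\frac{r_n}{nh}\Big).
\end{equation}
\item Let $K\ge0$, $K(0)>0$ and $\alpha>1$. For the process \eqref{example}, all large $n$ and each $h\in[\frac1n,1]$, with probability at least $1/20$,
\[
\sup_{v\in[0,1]}|\hat G_{n,h}(1,v)-\E\hat G_{n,h}(1,v)|\ge c\min\Big\{1,\frac{n^{1/(2\alpha)}}{nh}\Big\}-\frac C{\sqrt{nh}} .
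\]
\end{enumerate}
\end{cor}

Under (P), the usual uniform rate $\sqrt{\log n/(nh)}$ thus holds if $nh\ge r_n^2$, and $r_n^2$ equals $n^{1/\alpha}$ times a power of $\log n$. By (ii), this rate can fail if $\log n\ll nh\ll n^{1/\alpha}/\log n$. For instance, with $h=n^{-1/3}$ it is guaranteed for $\alpha>3/2$ and can fail for $1<\alpha<3/2$.

\subsection{Further applications}

Let $f(z,u)=w(u)\int\Ii_{\{z\le x\}}\,\mu(dx)$, where $w:[0,1]\to\R$ has bounded variation and $\mu$ is a finite signed measure on $\R^d$. Put
\[
\G_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big\{f(X_i,\tfrac in)-\E f(X_i,\tfrac in)\big\},\qquad
\G_n^\circ(f)=\frac1{\sqrt n}\sum_{i=1}^nw(\tfrac in)\int(\IB_i-\IB_{i-1})\,d\mu .
\]
Summation by parts gives, for all such $f$ at once,
\begin{equation}\label{bv}
|\G_n(f)-\G_n^\circ(f)|\le\big(|w(1)|+\TV(w)\big)\,|\mu|(\R^d)\,\frac{\sE_n}{\sqrt n}.
\end{equation}

\textbf{Example (Kernel density estimation):} Let $d=1$ and
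\[
\hat g(x,v)=\frac1{nh_1h_2}\sum_{i=1}^nK\Big(\frac{i/n-v}{h_1}\Big)K\Big(\frac{X_i-x}{h_2}\Big).
\]
By \eqref{bv}, $\sqrt{nh_1h_2}(\hat g-\E\hat g)$ is uniformly within $\TV(K)^2\sE_n/\sqrt{nh_1h_2}$ of a Gaussian field with the same covariance. Under (G), this error tends to zero in probability once $nh_1h_2\gg(\log n)^{10}$.

\section{A general Gaussian coupling for locally dependent vectors}\label{sec_coupling}

After discretization, $R$ is a vector whose dimension is a power of $n$. We need a coupling which is accurate in every fixed direction, regardless of the dimension.

\begin{thm}\label{thm_coupling}
Let $\eta_0,\dots,\eta_N$ be independent. For $b=1,\dots,N$, let $V_b$ be a function of $(\eta_{b-1},\eta_b)$ with values in a finite-dimensional Euclidean space. Suppose that
\[
\E V_b=0,\qquad |V_b|\le1,\qquad \E V_bV_{b'}^\top=0\quad(b\ne b').
\]
Put $S=\sum_bV_b$ and $\Sigma=\Cov(S)$. For each $p\ge2$ there is a coupling of $S$ and $G\sim N(0,\Sigma)$ such that
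\[
\|\langle u,S-G\rangle\|_p\le Cp\log(2N)\,|u|\qquad\text{for all vectors }u,
\]
where $C$ is a universal constant.
\end{thm}

We transport $S$ along the velocity field of an Ornstein--Uhlenbeck semigroup, following Otto and Villani \cite{OV}. Bounding this field by Stein identities and Hermite expansions is due to \cite{LNP} and \cite{Bonis}; see \cite{FK} for local dependence, and \cite{Zhai} for a related bound on the Euclidean norm of $S-G$. The dimension drops out because of our choice of semigroup. A direction of variance $\lambda$ relaxes at rate $\lambda^{-1/2}$. This rate balances the fluctuation of the empirical covariance against the higher moments.

\section{Maximal inequalities under functional dependence}\label{sec_max}

Write $Y_i(x)=\Ii_{\{X_i\le x\}}$ and
\[
Y_i^{(q)}(x):=\E[Y_i(x)\mid\eps_i,\dots,\eps_{i-q+1}],\qquad R_k^{(q)}(x):=\sum_{i=1}^k\{Y_i^{(q)}(x)-\E Y_i(x)\}.
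\]
We use the version obtained by integrating out the older innovations, so that $Y_i^{(q)}$ is a random distribution function. Its marginal analogues are $Y_{ij}$ and $Y_{ij}^{(q)}$. Lemma \ref{lem_basic} shows that
\begin{equation}\label{tau}
\sup_{i,j,x}\E|Y_{ij}(x)-Y_{ij}^{(q)}(x)|\le\tau(q),\qquad\text{where }\tau(q):=\sum_{k\ge q}\Delta(k)^2 .
\end{equation}
At a fixed $x$, the cost of cutting the memory at $m=m_n$ is therefore at most $dn\tau(m)\le Cm$. The next theorem says that the supremum over $x$ adds only logarithms.

\begin{thm}\label{thm_max}
Under Assumption \ref{ass}, with $m$ and $\gamma$ from Table \ref{tab},
\[
\E\sup_{x\in\R^d}\sum_{i=1}^n|Y_i(x)-Y_i^{(m)}(x)|\le Cm(\log n)^\gamma .
\]
\end{thm}

Under (P), the sum at a fixed $x$ may have polynomial tails, and a union bound over a fine grid would lose a power of $n$. Instead we restore the memory in $O(\log\log n)$ stages and refine the grid at each stage. The following lemma ensures that each stage costs only a constant factor.

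\begin{lem}\label{lem_max}
Let $(N_{b,1},\dots,N_{b,M})$, with $b$ in a finite set, be independent vectors with nonnegative entries. Suppose that $\E\max_{b,r}N_{b,r}\le A$ and $\max_r\sum_b\E N_{b,r}\le\mu$. Then for every $k\in\N$,
\[
\E\max_{r\le M}\sum_bN_{b,r}\le2kA+M^{1/k}\mu .
\]
\end{lem}

\section{Conclusion}\label{sec_concl}

Decay of order $k^{-\alpha}$, $\alpha>1$, of the functional dependence measure of the marginal indicators yields the strong approximation exponent $1/(2\alpha)$, and in general nothing better. The exponent is the same in every fixed dimension and does not require stationarity. It also determines the critical window length of the localized EDF.

We have not determined the best powers of $\log n$. Our lower bound refers to the class defined by \eqref{Delta}. We do not claim that the exponent obtained through Lemma \ref{lem_check}(i) is optimal in terms of $\delta_\nu^X$.

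\appendix
\section{Appendix}

\subsection{Proofs of Section \ref{sec_coupling}}

Let $Z$ be a standard Gaussian vector and put $e(g)=\exp(-\langle g,Z\rangle-|g|^2/2)$. For a symmetric tensor $H$ of order $k$, let $I_k(H)$ be the associated element of the $k$-th Wiener chaos of $Z$, so that $\|I_k(H)\|_2=\sqrt{k!}\,|H|$. We use the Hermite expansion and hypercontractivity \cite[Chapters 3 and 5]{Janson}:
\begin{equation}\label{chaos}
e(g)=\sum_{k\ge0}\frac{(-1)^k}{k!}I_k(g^{\otimes k}),\qquad\|I_k(H)\|_p\le p^{k/2}\sqrt{k!}\,|H|\quad(p\ge2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_coupling}]
In this proof $C$ is universal, $|u|=1$, and $Z$ is independent of the $\eta_b$.

\underline{Step 1: The flow.} Put $\theta=9p$, $\Gamma=\Sigma+\theta I$ and $Q=\Gamma^{1/2}$. Since $\operatorname{tr}\Sigma\le N$, the eigenvalues $\kappa_1\le\kappa_2\le\dots$ of $Q$ lie in $[\sqrt\theta,\kappa_*]$, where $\kappa_*=\sqrt{N+\theta}$. For $s\ge0$, define the commuting matrices
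\[
A_s=\exp(-\tfrac s2Q^{-1}),\qquad D_s=\Gamma-A_s^2\Sigma\succeq\theta I,\qquad B_s=A_sD_s^{-1/2}.
\]
Let $f_s$ be the density of $S_s=A_sS+D_s^{1/2}Z$. We have $\dot A_s=-\frac12Q^{-1}A_s$ and $\dot D_s=Q-Q^{-1}D_s$. Hence $f_s$ is the density at time $s$ of the diffusion with drift $-\frac12Q^{-1}y$ and infinitesimal covariance $Q$, started from $S_0=S+\sqrt\theta Z$. Its Fokker--Planck equation reads
\[
\partial_sf_s+\operatorname{div}(f_sv_s)=0,\qquad v_s(y)=-\tfrac12Q\big(\Gamma^{-1}y+\nabla\log f_s(y)\big).
\]
Here $\nabla\log f_s(y)=-D_s^{-1}(y-A_s\E[S|S_s=y])$. The derivative of $\E[S|S_s=y]$ in $y$ is $\Cov(S|S_s=y)A_sD_s^{-1}$, and $S$ is bounded. So $v_s(y)$ is jointly continuous and uniformly Lipschitz in $y$. The solution of $\dot\xi_s=v_s(\xi_s)$, $\xi_0=S_0$, therefore exists for all $s$ and has density $f_s$ \cite[Proposition 8.1.8]{AGS}. We will show that
\begin{equation}\label{velocity}
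\|\langle u,v_s(S_s)\rangle\|_p\le Cp\,\sigma_s\omega_s,\qquad\sigma_s:=e^{-s/(2\kappa_*)},\quad\omega_s:=\frac1{s+\theta/\kappa_*}.
\end{equation}
Note that $\int_0^\infty\sigma_s\omega_s\,ds\le C(1+\log(\kappa_*^2/\theta))\le C\log(2N)$. Thus \eqref{velocity} implies that $\xi_s$ converges in $L^p$ to some $\xi_\infty\sim N(0,\Gamma)$, with $\|\langle u,\xi_\infty-S_0\rangle\|_p\le Cp\log(2N)$. On an extension, write $\xi_\infty=G+\sqrt\theta Z'$ with $G\sim N(0,\Sigma)$ and $Z'$ standard Gaussian. The terms $\sqrt\theta Z$ and $\sqrt\theta Z'$ contribute at most $2\sqrt{\theta p}=6p$, and the theorem follows.

\underline{Step 2: A Stein identity.} Fix $s$ and put $w=Q^{-1}A_su$. We have $\nabla\log f_s(S_s)=-D_s^{-1/2}\E[Z|S_s]$ and
\[
\Gamma^{-1}S_s-D_s^{-1/2}Z=\Gamma^{-1}A_s(S-\Sigma B_sZ).
\]
Therefore
\begin{equation}\label{score}
-2\langle u,v_s(S_s)\rangle=\E[\langle w,S-\Sigma B_sZ\rangle\mid S_s].
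\end{equation}
With $V_0=V_{N+1}=0$, define
\[
a_b=\langle w,V_b\rangle,\qquad U_b=V_{b-1}+V_b+V_{b+1},\qquad g_b=B_sU_b .
\]
The eigenvalues $\beta_j$ of $B_s$ satisfy
\begin{equation}\label{beta}
\beta_j^2=\frac1{\theta+\kappa_j^2(e^{s/\kappa_j}-1)}\le\frac1{\theta+s\kappa_j+s^2/2}.
\end{equation}
Together with $|A_su|\le\sigma_s$ and $\sqrt\theta\ge\theta/\kappa_*$, this gives
\begin{equation}\label{sizes}
\sum_b\E a_b^2=w^\top\Sigma w\le\sigma_s^2,\qquad a_b^2\le\frac{\sigma_s^2}\theta,\qquad|g_b|\le\min\{p^{-1/2},C\omega_s\}.
\end{equation}
The variable $a_b$ is centered and independent of $(S-U_b,Z)$. A shift of the Gaussian variable thus yields, for bounded measurable $\varphi$,
\[
0=\E[a_b\varphi(B_sS-g_b+Z)]=\E[a_be(g_b)\varphi(B_sS+Z)].
\]
Since $B_sS+Z=D_s^{-1/2}S_s$, this means $\E[a_be(g_b)|S_s]=0$. Moreover, $\sum_b\E[a_bg_b]=B_s\Sigma w$. Put $\zeta_b=a_b(1-e(g_b))$. Then \eqref{score} equals $\E[T_1-T_2|S_s]$, where
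\[
T_1=\sum_b\{\zeta_b-\E[\zeta_b|Z]\},\qquad T_2=\sum_b\E\big[a_b\{e(g_b)-1+\langle g_b,Z\rangle\}\,\big|\,Z\big].
\]
It remains to bound $\|T_1\|_p$ and $\|T_2\|_p$ by $Cp\sigma_s\omega_s$.

\underline{Step 3: The term $T_1$.} Given $Z$, the $\zeta_b$ with $b$ in one residue class modulo $4$ are independent. Symmetrization and Khintchine's inequality give $\|T_1\|_p^2\le Cp\|\sum_b\zeta_b^2\|_{p/2}$. By \eqref{chaos}, $\|1-e(g)\|_p\le C\sqrt p\,|g|$ for deterministic $g$ with $|g|\le p^{-1/2}$. Minkowski's inequality, applied conditionally on the $\eta_b$, then gives
\[
\Big\|\sum_b\zeta_b^2\Big\|_{p/2}\le Cp\,\omega_s^2\Big\|\sum_ba_b^2\Big\|_{p/2}.
\]
The variables $\theta a_b^2/\sigma_s^2$ lie in $[0,1]$ and are independent for $b$ of one parity. By \eqref{sizes} and $e^y\le1+2y$ on $[0,1]$, the exponential of their sum over one parity has mean at most $e^{2\theta}$. Hence $\|\sum_ba_b^2\|_{p/2}\le C(\theta+p)\sigma_s^2/\theta\le C\sigma_s^2$, and $\|T_1\|_p\le Cp\sigma_s\omega_s$.

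\underline{Step 4: The term $T_2$.} We claim that for every matrix $M$,
\begin{equation}\label{tensor}
\sum_b\E\langle M,g_b\otimes g_b\rangle^2\le C\omega_s^2|M|^2 .
\end{equation}
Work in the eigenbasis of $Q$. At the cost of a factor $2$ we may assume that $M_{jl}=0$ for $j>l$. Then
\[
\langle M,g_b\otimes g_b\rangle=\sum_lU_{b,l}\sum_{j\le l}M_{jl}\beta_j\beta_lU_{b,j}.
\]
Apply the Cauchy--Schwarz inequality in $l$, using $|U_b|\le3$. Orthogonality gives $\sum_b\E U_bU_b^\top\preceq3\Gamma$. So the left side of \eqref{tensor} is at most $27\sum_{j\le l}M_{jl}^2\beta_j^2\beta_l^2\kappa_j^2$. For $j\le l$, \eqref{beta} shows that $\beta_j\beta_l\kappa_j\le\kappa_j/(\theta+s\kappa_j)\le\omega_s$. This proves \eqref{tensor}.

Now let $M$ be a tensor of order $k\ge2$, and let $M_\iota$ be the matrices obtained by fixing its last $k-2$ indices. Then
\[
\langle M,g_b^{\otimes k}\rangle^2\le|g_b|^{2(k-2)}\sum_\iota\langle M_\iota,g_b\otimes g_b\rangle^2 .
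\]
By duality, the Cauchy--Schwarz inequality, \eqref{sizes} and \eqref{tensor}, the tensor $H_k=\sum_b\E[a_bg_b^{\otimes k}]$ satisfies $|H_k|\le C\sigma_s\omega_sp^{-(k-2)/2}$. Finally, \eqref{chaos} yields
\[
\|T_2\|_p\le\sum_{k\ge2}\frac{\|I_k(H_k)\|_p}{k!}\le Cp\,\sigma_s\omega_s\sum_{k\ge2}\frac1{\sqrt{k!}} .
\]
This proves \eqref{velocity}.
\end{proof}

\subsection{Proofs of Section \ref{sec_max}}

To allow for atoms, we also evaluate distribution functions at left limits $x-$ and at $\pm\infty$. Bounds which are uniform in $x$ extend to these arguments by dominated convergence. Let $F$ be a distribution function on $\R$ and $M\in\N$. Its quantiles provide at most $M$ brackets $[z,z']$ which cover $\R$ and satisfy $F(z')-F(z)\le1/M$. We call them the \emph{$M$-brackets of $F$}.

Put $P_t=\E[\,\cdot\,|\sA_t]-\E[\,\cdot\,|\sA_{t-1}]$. Distinguishing the cases $Y_i(x)=1$ and $Y_i(x)=0$ shows that
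\begin{equation}\label{marginal}
|Y_i(x)-Y_i^{(q)}(x)|\le\sum_{j=1}^d|Y_{ij}(x_j)-Y_{ij}^{(q)}(x_j)|.
\end{equation}

\begin{lem}\label{lem_basic}
Let Assumption \ref{ass} hold and $m=m_n$.
\begin{enumerate}[(i)]
\item The bound \eqref{tau} holds.
\item $\|R_k(x)-R_k^{(m)}(x)\|_2\le Cm$ for all $k\le n$ and all $x$.
\item $\|P_{i-k}Y_i(x)\|_2\le d\Delta(k)$, and $\|\sum_iw_i\{Y_i(x)-\E Y_i(x)\}\|_2\le C|w|$ for $w\in\R^n$.
\item Consider $M$ sums of the form $\sum_i\chi_i$, where $\chi_i\in[0,1]$ is a function of $\eps_i,\dots,\eps_{i-m+1}$ and $\sum_i\E\chi_i\le m$. Their maximum has mean at most $m(2+\log M)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $Y_{ij}$ is an indicator, $\E|Y_{ij}-Y_{ij}^{(q)}|=2\E(Y_{ij}-Y_{ij}^{(q)})^2$. The increments $Y_{ij}^{(k+1)}-Y_{ij}^{(k)}$, $k\ge q$, are orthogonal and sum to $Y_{ij}-Y_{ij}^{(q)}$. The $k$-th increment is a conditional expectation of $Y_{ij}-\E[Y_{ij}|\eps_t,t\ne i-k]$, whose second moment is at most $\Delta(k)^2/2$.

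(ii) The variables $Y_i^{(2q)}-Y_i^{(q)}$ are centered and independent at lags of at least $2q$. By \eqref{tau} and \eqref{marginal}, their second moments are at most $d\tau(q)$. Hence
\[
\|R_k(x)-R_k^{(m)}(x)\|_2\le\sum_{q\in\{m,2m,4m,\dots\}}\sqrt{4dnq\tau(q)} .
\]
This is at most $C\sqrt n\,m^{1-\alpha}\le Cm$ under (P), and at most $C\sqrt{m/n}$ under (G).

(iii) We have $P_{i-k}Y_i=\E[Y_i-Y_i^{*(i-k)}|\sA_{i-k}]$, which gives the first bound. For the second, write $Y_i-\E Y_i=\sum_{k\ge0}P_{i-k}Y_i$ and use orthogonality in $i$ for each $k$.

(iv) Within a residue class modulo $m$, the $\chi_i$ are independent, and $\E e^{\chi_i}\le e^{2\E\chi_i}$. H\"older's inequality over the $m$ classes gives $\E\exp(m^{-1}\sum_i\chi_i)\le e^2$. Now apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_max}]
We truncate as in \cite{HJ}. Put $N_b^*=\max_rN_{b,r}$ and call $b$ large if $N_b^*>2A$. By Markov's inequality, no index is large with probability at least $\frac12$. Independence gives
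\[
\sum_b\E[N_b^*\Ii_{\{b\text{ is large}\}}]\le2\sum_b\E[N_b^*\Ii_{\{b\text{ is the only large index}\}}]\le2A .
\]
Let $\tilde N_{b,r}=N_{b,r}\Ii_{\{N_b^*\le2A\}}$ and $T_r=\sum_b\tilde N_{b,r}$. Removing at most $k-1$ terms lowers $T_r$ by at most $2(k-1)A$. Summing over one index at a time, we get
\[
(T_r-2(k-1)A)_+^k\le\sum_{b_1,\dots,b_k\text{ distinct}}\tilde N_{b_1,r}\cdots\tilde N_{b_k,r}.
\]
The right side has mean at most $\mu^k$. Thus $\E\max_rT_r\le2(k-1)A+(M\mu^k)^{1/k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_max}]
By \eqref{marginal} we may assume $d=1$. Let $F_i$ be the distribution function of $X_i$.

Under (G), take the $n$-brackets of $n^{-1}\sum_iF_i$. For $x\in[z,z']$, monotonicity gives
\[
|Y_i(x)-Y_i^{(m)}(x)|\le Y_i^{(m)}(z')-Y_i^{(m)}(z)+\sum_{y\in\{z,z'\}}|Y_i(y)-Y_i^{(m)}(y)|.
\]
Lemma \ref{lem_basic}(iv) and \eqref{tau} yield the bound $m(2+\log n)+2n^2\tau(m)\le Cm\log n$.

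From now on assume (P). Put $a=2\alpha-1>1$, so that $\tau(q)\le Cq^{-a}$ and $n\le m^{a+1}$.

\underline{Step 1: The scales.} Define
\[
e_0=0,\qquad e_{l+1}=\lfloor ae_l\rfloor+1,\qquad\lambda_l=2^{e_l},\qquad q_l=m\lambda_l .
\]
Then $\lambda_{l+1}\le2\lambda_l^a$. For $l\ge1$ we have $e_l\ge a^{l-1}$ and $e_{l+1}\le(a+1)e_l$. Let $L$ be the first index with $\lambda_L\ge n$. Then
\begin{equation}\label{L}
L\le2+\frac{\log\log_2n}{\log a},\qquad\lambda_L\le2n^a .
\end{equation}
Set $W_i^l=Y_i^{(q_l)}$ for $l<L$, and $W_i^L=Y_i$. For $l<L$ put $D_i^l=|W_i^{l+1}-W_i^l|$. By \eqref{tau} and Jensen's inequality, $\E D_i^l(x)\le\tau(q_l)$. So for any deterministic $x_1,\dots,x_n$,
\begin{equation}\label{mean}
\sum_{i=1}^n\E D_i^l(x_i)\le Cn(m\lambda_l)^{-a}\le\frac{Cm}{\lambda_{l+1}} .
\end{equation}
Divide $\{1,\dots,n\}$ into consecutive \emph{$l$-blocks} of length $q_{l+1}$; the last one may be shorter. These partitions are nested, and there is only one $(L-1)$-block. Define
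\[
A_l:=\E\max_{l\text{-blocks }B}\ \sup_x\ \sum_{i\in B}\ \max_{t,t'\le l+1}|W_i^t(x)-W_i^{t'}(x)| .
\]
The quantity in the theorem is at most $A_{L-1}$.

\underline{Step 2: Brackets within a block.} Fix $l<L$. For each $l$-block $B$, take the $\lambda_{l+1}$-brackets of the average of the $F_i$, $i\in B$. They satisfy $\sum_{i\in B}\{F_i(z')-F_i(z)\}\le m$. For $x\in[z,z']$ and $t,t'\le l+1$, monotonicity gives
\begin{equation}\label{bracket}
W_i^t(x)-W_i^{t'}(x)\le W_i^t(z')-W_i^{t'}(z)\le W_i^0(z')-W_i^0(z)+\sum_{s=0}^l\{D_i^s(z)+D_i^s(z')\}.
\end{equation}
There are at most $n+2n^a$ pairs of a block and a bracket. By Lemma \ref{lem_basic}(iv), the terms $W_i^0(z')-W_i^0(z)$ contribute at most $Cm\log n$ to $A_l$.

List the bracket endpoints of $B$ as $z_{B,r}$, $r=1,\dots,2\lambda_{l+1}$, with repetitions if necessary. As all terms are nonnegative, we may replace the maximum over $B$ by a sum. This gives
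\[
A_l\le Cm\log n+2\sum_{s=0}^lE_{s,l},\qquad E_{s,l}:=\E\max_{r\le2\lambda_{l+1}}\sum_B\sum_{i\in B}D_i^s(z_{B,r}).
\]

\underline{Step 3: The recursion.} For $s=l$, bound the maximum over $r$ by the sum. Then \eqref{mean} gives $E_{l,l}\le Cm$.

Let $s<l$. For an $s$-block $b$ contained in the $l$-block $B$, put $N_{b,r}=\sum_{i\in b}D_i^s(z_{B,r})$. These variables depend only on the innovations in $b$ and in the $q_{s+1}-1$ preceding times. The vectors $(N_{b,r})_r$ are therefore independent along the even-numbered $s$-blocks, and along the odd-numbered ones. Also $\E\max_{b,r}N_{b,r}\le A_s$.

Put $\kappa=\lceil a+2\rceil$ and $k=\kappa^{l-s}$. We have
\[
e_{l+1}+1\le(a+1)^{l-s}e_{s+1}+1\le ke_{s+1},
\]
so that $(2\lambda_{l+1})^{1/k}\le\lambda_{s+1}$. Lemma \ref{lem_max}, applied to both parities, and \eqref{mean} give $E_{s,l}\le4\kappa^{l-s}A_s+Cm$. Since $L\le C\log n$, there is a constant $C_1$ with
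\[
A_l\le C_1m\log n+8\sum_{s<l}\kappa^{l-s}A_s,\qquad0\le l<L .
\]
By induction, $A_l\le C_1m(\log n)(9\kappa)^l$. By \eqref{L}, $(9\kappa)^L\le C(\log n)^{\log(9\kappa)/\log a}=C(\log n)^{\gamma-1}$. This proves the theorem.
\end{proof}

\subsection{Proofs of Section \ref{sec_main}}

Let $\bar F_j$ be the average of the distribution functions of $X_{1j},\dots,X_{nj}$, and put
\[
\dist(x,y)=\sum_{j=1}^d|\bar F_j(x_j)-\bar F_j(y_j)|.
\]

\begin{proof}[Proof of Theorem \ref{thm_main}]
We prove slightly more. Let $T_k(x)$ be centered random variables such that, for some fixed $\vartheta\in(0,1]$,
\begin{equation}\label{T}
\|T_k(x)-R_k(x)\|_2\le Cm,\qquad\|T_k(x)-T_k(y)\|_2\le Cn\,\dist(x,y)^\vartheta .
\end{equation}
We construct a Gaussian process with the covariance of $T$ whose expected uniform distance from $R$ is at most $Cr_n$. The theorem is the case $T=R$, for which \eqref{T} holds with $\vartheta=\frac12$ by the triangle and Cauchy--Schwarz inequalities.

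\underline{Step 1: A dyadic representation.} We use the factorization of orthants through dyadic boxes which is familiar from discrepancy theory (cf.\ \cite{MNT}). Put $M=dn^{\lceil3/\vartheta\rceil}$. Let $\sT_j$ be the set of endpoints of the $M$-brackets of $\bar F_j$, and $\sT=\prod_j\sT_j$. The set $\sT_j$ cuts $\R$ into at most $2M+1$ ordered cells. Group the cells of each coordinate into dyadic intervals, and do the same with the times $1,\dots,n$. In each case $L\le C\log n$ levels suffice. Each cell or time lies in at most $L$ dyadic intervals, and each initial segment is a disjoint union of at most $L$ of them.

Let $\nu_i$ be the random probability measure with distribution function $Y_i^{(m)}$. Define
\[
\Phi_i=\big(\Ii_{\{i\in I\}}\nu_i(Q)\big)_{I,Q},\qquad S=\sum_{i=1}^n(\Phi_i-\E\Phi_i),
\]
where $I$ runs through the dyadic time intervals and $Q$ through the products of dyadic intervals of cells. The vector $\Phi_i$ is an average of $0$--$1$ vectors with at most $L^{d+1}$ ones, so $|\Phi_i|\le L^{(d+1)/2}$. For $k\le n$ and $z\in\sT$ there is a deterministic vector $u_{k,z}$ with
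\[
R_k^{(m)}(z)=\langle u_{k,z},S\rangle,\qquad|u_{k,z}|\le L^{(d+1)/2}.
\]

\underline{Step 2: The coupling.} Let $N=\lceil n/m\rceil$ and $\eta_b=(\eps_{(b-1)m+1},\dots,\eps_{bm})$. Let $\Xi_b$ be the sum of the $\Phi_i-\E\Phi_i$ with $(b-1)m<i\le bm$ and $1\le i\le n$. It is a function of $(\eta_{b-1},\eta_b)$. The vectors
\[
V_b=\Xi_b-\E[\Xi_b|\eta_{b-1}]+\E[\Xi_{b+1}|\eta_b],\qquad b=0,\dots,N,
\]
are martingale differences with sum $S$. Each is a function of $(\eta_{b-1},\eta_b)$, and $|V_b|\le6mL^{(d+1)/2}$. Apply Theorem \ref{thm_coupling} with $p=2+\log(n\,\#\sT)\le C\log n$. Bounding the maximum by the $\ell^p$-norm, we obtain $G\sim N(0,\Cov(S))$ with
\begin{equation}\label{grid}
\E\max_{k\le n,\,z\in\sT}|R_k^{(m)}(z)-\langle u_{k,z},G\rangle|\le Cm(\log n)^{d+3}.
\end{equation}

\underline{Step 3: The Gaussian process.} Let $\IW$ be an isonormal Gaussian process on the closed subspace of $L^2$ spanned by the coordinates of $S$ and the $T_k(x)$. This subspace is separable by \eqref{T}. The vector $\IW(S)$ has the law of $G$. We draw $G$ from its conditional law given $S$, and then $\IW$ from its conditional law given $\IW(S)=G$. Both draws use only $S$ and one independent uniform variable. Put $\IB_k(x)=\IW(T_k(x))$.

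By \eqref{T} and Lemma \ref{lem_basic}(ii), the Gaussian variables $\IB_k(z)-\langle u_{k,z},G\rangle$ have standard deviation at most $Cm$. Hence
\begin{equation}\label{gauss}
\E\max_{k\le n,\,z\in\sT}|\IB_k(z)-\langle u_{k,z},G\rangle|\le Cm\sqrt{\log n}.
\end{equation}
Under $\dist$, the index set embeds isometrically in $[0,1]^d$ with the $\ell^1$-distance. By \eqref{T} and Dudley's entropy bound \cite[Corollary 2.2.8]{VW}, $\IB_k$ has a $\dist$-continuous version whose modulus of continuity at $\delta\le\frac12$ has mean at most $Cn\delta^\vartheta\sqrt{\log(1/\delta)}$. Taking $\delta=d/M$ and summing over $k$ gives
\begin{equation}\label{osc}
\E\max_{k\le n}\ \sup_{\dist(x,y)\le d/M}|\IB_k(x)-\IB_k(y)|\le C .
\end{equation}

\underline{Step 4: Leaving the grid.} Each $x\in\R^d$ lies in a product bracket $[z,z']$ with $z,z'\in\sT$ and $\dist(z,z')\le d/M$. Put $\chi_i=Y_i^{(m)}(z')-Y_i^{(m)}(z)$. Then $\sum_i\E\chi_i\le dn/M\le1$ and
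\[
|R_k^{(m)}(x)-R_k^{(m)}(z)|\le\sum_{i=1}^n\chi_i+1 .
\]
By Lemma \ref{lem_basic}(iv), the maximum of the right side over all brackets has mean at most $Cm\log n$. By Theorem \ref{thm_max}, $\E\max_k\sup_x|R_k(x)-R_k^{(m)}(x)|\le Cm(\log n)^\gamma$. Adding \eqref{grid}, \eqref{gauss} and \eqref{osc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_stat}]
We use the martingale approximation of \cite{Wu07}. Put
\[
\psi_t(x)=\sum_{i\ge t}P_tY_i(x),\qquad T_k(x)=\sum_{t=1}^k\psi_t(x).
\]
We have $\Cov(Y_0(x),Y_k(y))=\sum_t\E[P_tY_0(x)P_tY_k(y)]$. By Lemma \ref{lem_basic}(iii), the double series in $k$ and $t$ converges absolutely, and by stationarity its sum is $\Lambda(x,y)=\E[\psi_0(x)\psi_0(y)]$. So $T$ has the covariance of a Kiefer process.

We check \eqref{T} under (P). For $1\le t\le k$ we have $P_t(R_k-T_k)=-\sum_{i>k}P_tY_i$. For $t\le0$ we have $P_t(R_k-T_k)=\sum_{i=1}^kP_tY_i$. Since $2-2\alpha\le\frac1\alpha-1$,
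\[
\|R_k(x)-T_k(x)\|_2^2\le C\sum_{j\le k}j^{2-2\alpha}+Ck^2\sum_{j>k}j^{-2\alpha}\le Ck^{1/\alpha}\le Cm^2 .
\]
Moreover, as for the distance $V_n$ in \cite{PR},
\[
\|\psi_0(x)-\psi_0(y)\|_2\le\sum_{k\ge0}\min\{\dist(x,y)^{1/2},2d\Delta(k)\}\le C\,\dist(x,y)^{(1-1/\alpha)/2}.
\]
Under (G), the first norm is bounded and the second estimate holds with $\alpha=2$. The previous proof now gives the first assertion. The last estimate and Dudley's bound also give $\E\sup_x|\IK_1(x)|\le C$.

For the almost sure statement, fix a large $l$ and apply the construction to the observations with $2^l+m_{2^l}<i\le2^{l+1}$. As $m_n$ is nondecreasing, the vector $S$ depends only on the $\eps_i$ with $2^l<i\le2^{l+1}$. Use a new uniform variable for each $l$. The resulting Gaussian increments are then independent for different $l$. At all remaining times, insert independent Gaussian increments with covariance $\Lambda$. The partial sums form a Kiefer process $\IK$.

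Let $E_l$ be the largest absolute increment of $R-\IK$ between time $2^l$ and a time in $(2^l,2^{l+1}]$, uniformly in $x$. The inserted times add at most $Cm_{2^l}$ to its mean, so $\E E_l\le Cr_{2^l}$. Hence $\sum_{l\ge2}E_l/(l^2r_{2^l})<\infty$ almost surely. Therefore $\sum_{l\le\log_2n}E_l=O(r_n(\log n)^2)$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
The obstruction is the classical one of a single large increment. For $k\ge1$, replacing $\eps_{i-k}$ changes $X_i$ only if the old or the new value of $L_{i-k}$ is at least $k$. So $\Delta(k)^2\le k^{-2\alpha}$. Put
\[
\pi=\IP(X_0\le1)=\prod_{k\ge1}(1-\tfrac12k^{-2\alpha})>0,\qquad\ell=\lfloor n^{1/(2\alpha)}\rfloor,\qquad I_n=\Z\cap(\tfrac n4,\tfrac n2].
\]
We have $\IP(L_t\ge\ell)\ge1/(2n)$. For large $n$, with probability at least $1/10$ some $t\in I_n$ has $L_t\ge\ell$. For this $t$, $R_{t+\ell}(1)-R_t(1)=-\pi\ell$.

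Suppose that $\IP(\max_k|R_k(1)-g_k|>y)<1/20$, and put $y'=2y+C\sqrt\ell$ with $C$ large. By Lemma \ref{lem_basic}(iii) and Chebyshev's inequality, $\IP(|g_{t+\ell}-g_t|\le y')\ge3/4$ for each $t\in I_n$. This Gaussian increment thus has mean at most $y'$ in absolute value and standard deviation at most $2y'$. Consequently,
\[
\IP\Big(\max_{t\in I_n}|g_{t+\ell}-g_t|>y'(1+4\sqrt{\log n})\Big)\le\frac2n .
\]
For large $n$ we have $\frac1{20}+\frac2n<\frac1{10}$, and it follows that $\pi\ell\le2y+y'(1+4\sqrt{\log n})$. Hence $y>c\,n^{1/(2\alpha)}/\sqrt{\log n}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_local}]
(i) The bound \eqref{local1} is a case of \eqref{bv}. At most $nh+1$ consecutive kernel weights are nonzero. Summation by parts therefore gives
\[
nh\sup_{x,v}|\hat G_{n,h}-\E\hat G_{n,h}|\le\TV(K)\Big(2\sE_n+\max_{|k-k'|\le nh+1}\sup_x|\IB_k(x)-\IB_{k'}(x)|\Big).
\]
By Lemma \ref{lem_basic}(iii), these Gaussian increments have variance at most $Cnh$. Their maximum over $k$, $k'$ and the grid $\sT$ has mean at most $C\sqrt{nh\log n}$, and \eqref{osc} extends this to all $x$. This proves \eqref{local2}.

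(ii) Keep $\pi$, $\ell$ and $I_n$ from the previous proof. Fix $t\in I_n$ and put $w_i=K((i-t)/(nh))$. Let $Y_i^{[t]}$ be the value of $Y_i(1)$ after $L_t$ is set to zero. The sequence $Y^{[t]}$ has the law of $(Y_i(1))_i$ given $\{L_t=0\}$, an event of probability $\frac12$. By Lemma \ref{lem_basic}(iii) and Chebyshev's inequality, for $C$ large,
\begin{equation}\label{rest}
\sum_{i\notin(t,t+\ell]}w_i(Y_i^{[t]}-\pi)\le C\sqrt{nh}
\end{equation}
with probability at least $\frac34$. For large $n$, the event that $L_s<\ell$ for all $s\in I_n\setminus\{t\}$ also has probability at least $\frac34$. Neither event involves $L_t$. Let $\Omega_t$ be their intersection with $\{L_t\ge\ell\}$. The events $\Omega_t$ are disjoint and $\IP(\Omega_t)\ge1/(4n)$. Their union has probability at least $1/20$ for large $n$.

On $\Omega_t$ we have $Y_i(1)=0$ for $t<i\le t+\ell$, and $Y_i(1)\le Y_i^{[t]}$ for all $i$. Since $K\ge0$ and $K$ is bounded away from zero near the origin, \eqref{rest} gives
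\[
nh\,(\hat G_{n,h}-\E\hat G_{n,h})(1,\tfrac tn)\le C\sqrt{nh}-\pi\sum_{t<i\le t+\ell}w_i\le C\sqrt{nh}-c\min\{\ell,nh\}.
\]
This proves (ii).
\end{proof}

\end{document}
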